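# On Sinkhorn's Algorithm and Infeasible Matrix Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Galichon, Gao and Ugander proved that Sinkhorn's algorithm contracts its optimality gap at every iteration, provided that the matrix is indecomposable and can be scaled to the target marginals. Their guaranteed progress is exponentially small in the size of the dual variables. We remove both hypotheses and the exponential factor. To any non-negative matrix and positive marginals, feasible or not, we attach a number $\lambda\le1$. The iterates approach their limit linearly if and only if $\lambda<1$, and $\lambda$ is then the exact rate. In that case a relative entropy gap contracts at every iteration by the factor $1-(1-\lambda)/(40(1+R))$, where $R$ is a logarithmic distance determined by the initial point. Accuracy $\varepsilon$ takes $O((1+R+\log(1/\varepsilon))/(1-\lambda))$ iterations, and this order is optimal. As an application, we show that for every non-negative matrix and randomly perturbed marginals, the number of iterations is with high probability polynomial in the input size, the inverse noise level and $\log(1/\varepsilon)$.

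## 1. Introduction

Matrix balancing asks for row and column multipliers that give a non-negative matrix $A$ prescribed row sums $p$ and column sums $q$. It is used to adjust contingency tables, to infer traffic on networks and to approximate optimal transport. The standard method, Sinkhorn's algorithm, normalizes the rows and the columns in turn.

For matrices with zero entries, an explicit global linear rate was obtained by Qu et al. (2023), who reached the question through the estimation of Luce choice models. Their Theorem 3 assumes that a finite scaling exists and that the bipartite graph of $A$ is connected. It states that the dual optimality gap $G_t$ satisfies
$$G_{t+1}\le\Big(1-e^{-4B}\,\frac{\lambda_{-2}(\mathcal L)}{\min\{l_0,l_1\}}\Big)G_t .\tag{1}$$
Here $\lambda_{-2}(\mathcal L)$ is the algebraic connectivity of the graph, $l_0$ and $l_1$ are the largest column and row sums of $A$, and $B$ is the $\ell^\infty$ radius of the normalized initial sub-level set of the dual objective. Gao et al. (2026) and He (2026) have since obtained better iteration bounds, again for problems that have a finite scaling.

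For sparse matrices this hypothesis is restrictive. A bidiagonal $n\times n$ matrix can be scaled only when the partial sums of $p$ and $q$ interlace, which holds on a fraction $1/\binom{2n-2}{n-1}$ of all pairs of probability vectors. Infeasible instances also occur in mobility data (Chang et al. 2024). On such instances the algorithm ends up alternating between two matrices. Observed once per full iteration it still converges, and its limit solves a relaxed balancing problem (Gietl and Reffel 2013, Baradat and Ventre 2024).

Three questions follow. What is the weakest hypothesis under which a contraction like (1) holds? Which quantity then determines the rate, and how soon does that rate take effect? Can this quantity be bounded without knowing the solution?

Our first contribution answers the first two questions. We prove a contraction at every iteration under a condition that is also necessary for linear convergence and that holds for almost all marginals. The factor $e^{4B}$ is replaced by a linear one (Theorem 1). The rate is the larger of two numbers: one measures connectivity inside the blocks of the limit, and the other measures how fast the blocks drift apart. This rate is exact and takes effect after an explicit number of iterations (Theorem 2).

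Our second contribution answers the third question for random marginals. For every matrix, the inverse gap $1/(1-\lambda)$ is with high probability bounded by a polynomial that depends on neither the entries nor the zero pattern. This gives a polynomial iteration bound (Theorem 3). Noise can make a sparse problem infeasible, so the result depends on the first contribution.

## 2. Related Work

**Feasible Problems.** Franklin and Lorenz (1989) proved linear convergence for positive matrices. Knight (2008) identified the asymptotic rate $\sigma$ for doubly stochastic scaling, and Qu et al. (2023) extended it to general marginals. Gao et al. (2026) give a non-asymptotic local analysis that attains this rate. For doubly stochastic scaling, He (2026) proves the global bound $O((D+\log(n/\varepsilon))/(1-\sigma))$, where $D$ is the size of the logarithmic scalings. In that setting our Theorem 1(b) has the same order, and its proof uses He's potential inside each block. When only a limiting scaling exists, Wang (2026a) proves the sharp rate $O(1/t)$.

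**Infeasible Problems.** Gietl and Reffel (2013), building on Csiszár and Tusnády (1984), showed that the even and odd half-steps converge. The block structure of the limits is described by Aas (2014), Brossard and Leuridan (2018), Baradat and Ventre (2024) and Hayashi et al. (2024). The closest precedent for our results is Wang (2026b, Propositions 2.8 and 2.10), who carries earlier convergence guarantees over to infeasible problems, in part by way of (1). We claim neither the block structure nor the qualitative fact that infeasible problems can converge geometrically. Our contribution is the contraction at every iteration, together with a global bound at the exact rate that has no exponentially long initial phase.

**Techniques.** Our lower bound on the gap by a variance follows Bach (2010). Chizat et al. (2024) used such bounds to avoid exponential constants in continuous transport problems. Theorem 3 is a smoothed analysis in the sense of Spielman and Teng (2004). Its proof is similar in spirit to the isolation lemma of Mulmuley et al. (1987).

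**Table 1.** Some global linear convergence results. The quantities $\sigma$, $\lambda$, $R$ and $H$ are defined in Sections 3 and 4.

| Result | Problems covered | Guarantee |
|---|---|---|
| Franklin and Lorenz (1989) | $A>0$ | contraction in Hilbert's metric |
| Qu et al. (2023) | finite scaling, connected | contraction (1) |
| He (2026) | finite doubly stochastic scaling, connected | $O\big((D+\log(n/\varepsilon))/(1-\sigma)\big)$ iterations |
| Theorems 1 and 2 | all that converge linearly | contraction by $1-\frac{1-\lambda}{40(1+R)}$; exact rate $\lambda$ |
| Theorem 3 | every $A$, random marginals | $\lambda\le 1-1/H$ with $H$ polynomial |

## 3. Preliminaries on Matrix Balancing

### 3.1. Sinkhorn's Algorithm

Throughout, $A\in\mathbb R_+^{n\times m}$ has no zero row or column, $n,m\ge2$, and $p,q$ are positive probability vectors. Functions of vectors act entrywise, $\mathcal D(x)$ is the diagonal matrix of $x$, and $\|\cdot\|_1$ is the entrywise $\ell^1$ norm. We write $q(J)=\sum_{j\in J}q_j$, and $N(J)$ for the set of rows with a non-zero entry in some column of $J$.

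Given $u^{(0)}\in\mathbb R^m$, Sinkhorn's algorithm computes
$$P^{(t)}_{ij}=\frac{p_iA_{ij}e^{u^{(t)}_j}}{(Ae^{u^{(t)}})_i},\qquad c^{(t)}=P^{(t)T}\mathbf 1,\qquad u^{(t+1)}=u^{(t)}+\log\frac{q}{c^{(t)}} .\tag{2}$$
Thus $P^{(t)}$ is the row-normalized matrix after $t$ full iterations.

We use the classical scaling theorem (Brualdi 1968, Menon 1968). Suppose the graph of a matrix is connected and the marginals are positive with equal totals. Then a finite scaling exists if and only if $q(J)<p(N(J))$ for every non-empty proper set of columns $J$. The scaled matrix is unique, and the multipliers are unique up to a scalar.

### 3.2. Blocks and the Limit Matrix

A *block decomposition* consists of partitions $I_1,\dots,I_K$ of the rows and $J_1,\dots,J_K$ of the columns into non-empty sets such that, with $\rho_k=q(J_k)/p(I_k)$:

- **(B1)** $A_{ij}=0$ whenever $i\in I_k$, $j\in J_l$ and $l<k$.
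- **(B2)** Each $A[I_k,J_k]$ has a connected graph and a finite scaling with row sums $p_i$ and column sums $q_j/\rho_k$.
- **(B3)** $\rho_1\ge\dots\ge\rho_K$.

We write $\rho_i$ and $\rho_j$ for the ratio of the block containing row $i$ or column $j$, and put $\hat q_j=q_j/\rho_j$. Let $\hat A$ be the block diagonal matrix formed by the scaled blocks in (B2). Its marginals are $p$ and $\hat q$. Define the gap
$$G_t=D_{\rm KL}(\hat A\,\|\,P^{(t)}).$$
When a finite scaling exists, $\hat A$ is the balanced matrix and $G_t$ is the dual optimality gap in (1).

The next lemma is known from the works cited in Section 2. It is proved in the appendix, as are all our results.

**Lemma 1 (Limit of the Iterates).** *A block decomposition exists, and its blocks are unique up to order. From every initial point, $G_t$ is non-increasing and $P^{(t)}\to\hat A$.*

## 4. Linear Convergence of Sinkhorn's Algorithm without Feasibility

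### 4.1. Global Linear Convergence

Consider the stochastic matrices
$$U=\mathcal D(p)^{-1}\hat A,\qquad V=\mathcal D(\hat q)^{-1}\hat A^T,\qquad M=VU .$$
The matrix $M$ is block diagonal. It is self-adjoint and positive semidefinite for the inner product weighted by $\hat q$. Let $\sigma_k<1$ be the second largest eigenvalue of its $k$-th block, with $\sigma_k=0$ if $|J_k|=1$. Define
$$\sigma=\max_k\sigma_k,\qquad \theta=\max\Big\{\frac{\rho_l}{\rho_k}: k<l,\ A[I_k,J_l]\neq0\Big\},\qquad \lambda=\max\{\sigma,\theta\},$$
with $\theta=0$ if there are no entries between blocks. The column multipliers of block $k$ grow like $\rho_k^t$, so $\theta$ describes the decay of those entries.

**Assumption 1 (Separation).** *$\theta<1$. That is, no non-zero entry of $A$ joins two different blocks with the same ratio.*

Under the hypotheses of Qu et al. there is one block, so $\theta=0$. In general, Assumption 1 can fail only if $q(J)p(I')=q(J')p(I)$ for some disjoint non-empty row sets $I,I'$ and column sets $J,J'$. For each $A$ it therefore holds for almost all marginals.

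An infeasible problem has no dual optimum from which to measure distances, so we need a substitute. Call $(\bar u,\bar v)$ a *block solution* if
$$A_{ij}e^{\bar u_j-\bar v_i}=\hat A_{ij}+E_{ij},$$
where $E$ vanishes on the diagonal blocks. Its *leakage* is
$$\ell=\max\{\|E\mathbf 1/p\|_\infty,\ \|E^T\mathbf 1/\hat q\|_\infty\}.$$
We call $\bar u$ an *anchor* if $\ell\le1-\theta$. Subtracting $ks$ from $\bar u$ and $\bar v$ on block $k$ sends the leakage to zero as $s\to\infty$, so anchors exist under Assumption 1. When a finite scaling exists, the anchors are exactly the optimal dual variables.

**Theorem 1 (Global Linear Convergence).** *Suppose Assumption 1 holds. Let $u^{(0)}$ be arbitrary, let $\bar u$ be an anchor, and put $R=\|u^{(0)}-\bar u\|_\infty$.*

*(a) For every $t\ge0$,*
$$G_{t+1}\le\Big(1-\frac{1-\lambda}{40(1+R)}\Big)G_t .$$

*(b) For $0<\varepsilon\le1$, we have $\|P^{(t)}-\hat A\|_1\le\varepsilon$ whenever*
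$$t\ge\frac{8}{1-\lambda}\Big(3R+5+\log\frac1\varepsilon\Big).$$

**Remark 1 (Comparison with the Feasible Case).** Under the hypotheses of (1) we may take $R\le2B$. The entries of $\hat A$ are within a factor $e^{2B}$ of those of $A$, and comparing Dirichlet forms gives $1-\lambda\ge e^{-4B}\lambda_{-2}(\mathcal L)/\min\{l_0,l_1\}$. Hence the progress guaranteed in (a) is never smaller than that in (1) by more than a factor $40(1+2B)$, and it can be exponentially larger. For a fixed problem and a distant initial point, it is at least of order $1/B$, against $e^{-4B}$ in (1).

The distance $R$ can be bounded in terms of the input and $\lambda$. Let $L$ be the logarithm of the ratio of the largest to the smallest non-zero entry of $A$. Let $\mu$ be the smallest entry of $p$ and $q$.

**Proposition 1 (Iteration Complexity).** *Under Assumption 1 there is an anchor with*
$$\|\bar u\|_\infty\le\frac m2\Big(L+\log\frac{2}{(1-\lambda)\mu^2}\Big).$$
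*From $u^{(0)}=0$, accuracy $\varepsilon$ is therefore reached within*
$$O\Big(\frac{1}{1-\lambda}\Big(mL+m\log\frac{2}{(1-\lambda)\mu}+\log\frac1\varepsilon\Big)\Big)\ \text{ iterations.}$$

### 4.2. Sharp Rate and Sub-linear Convergence

The next theorem shows that $\lambda$ is the exact rate and that Assumption 1 cannot be weakened.

**Theorem 2 (Sharp Rate).**

*(a) In the setting of Theorem 1, let $\nu\in(0,1)$ satisfy $\nu\ge\lambda$, and put*
$$t_0=2\Big\lceil\frac{4}{1-\nu}\Big(2R+5+\log\frac{1}{q_{\min}\,\nu(1-\nu)^2}\Big)\Big\rceil .$$
*Then $\|P^{(t_0+s)}-\hat A\|_1\le(1+s)\nu^s$ for all $s\ge0$.*

*(b) Under Assumption 1, $\lim_t\|P^{(t)}-\hat A\|_1^{1/t}=\lambda$ for some initial point. If $\theta\ge\sigma$, this holds for every initial point.*

*(c) If Assumption 1 fails, then $\sum_t\|P^{(t)}-\hat A\|_1=\infty$ for every initial point. In particular, convergence is not linear.*

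All three regimes appear for $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $p=(\frac12,\frac12)$. With $x_t=\exp(u^{(t)}_2-u^{(t)}_1)$, the iteration (2) becomes
$$\frac1{x_{t+1}}=\frac{q_1}{q_2}\Big(\frac1{x_t}+2\Big).$$
If $q_1<q_2$, a finite scaling exists and $\lambda=\sigma=q_1/q_2$. If $q_1=q_2$, Assumption 1 fails and the error is of order $1/t$. If $q_1>q_2$, the problem is infeasible and $\lambda=\theta=q_2/q_1$.

**Remark 2 (Optimality of the Iteration Bound).** In this example take $\lambda=q_1/q_2\in[\frac12,1)$, so that the fixed point is $x_*=(1-\lambda)/(2\lambda)$. Start from $x_0=e^{-2R}x_*$ with $R\ge1$. Then $x_t=x_*/(1+y_t)$ with $y_t=\lambda^t(e^{2R}-1)$, and the error is at least $\frac29(1-\lambda)y_t/(1+y_t)$. An accuracy $\varepsilon\le(1-\lambda)^2/100$ requires $y_t\le\sqrt\varepsilon$, and hence
$$t\ge\frac{R+\frac12\log(1/\varepsilon)}{2(1-\lambda)}.$$
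So the order of the bound in Theorem 1(b) cannot be improved.

### 4.3. Polynomial Complexity under Perturbed Marginals

In the worst case $1-\lambda$ is exponentially small in $L$. For $A=\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$ and uniform marginals it equals $4a/(1+a)^2$. We now show that for every matrix such marginals are rare.

Let $\Delta_n$ denote the open probability simplex. Call a positive density $f$ on a set of pairs $b=(p,q)$ *$\phi$-smooth* if
$$|\log f(b)-\log f(b')|\le\phi\|b-b'\|_1 .$$
The uniform density is $0$-smooth. The density proportional to $\exp(-\phi\|b-\bar b\|_1)$, which describes Laplace noise of scale $1/\phi$ around an arbitrary pair $\bar b$, is $\phi$-smooth.

**Theorem 3 (Smoothed Complexity).** *Let $A$ be any non-negative matrix without a zero row or column. Let $(p,q)$ have a $\phi$-smooth density on $\Delta_n\times\Delta_m$, let $0<\eta<1$, and put*
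$$H=40\,(n+m+4\phi)\,\frac m\eta\log\frac m\eta .$$
*With probability at least $1-\eta$, both of the following hold:*

*(a) $\lambda\le1-1/H$.*

*(b) From $u^{(0)}=0$ and for all $0<\varepsilon\le1$, we have $\|P^{(t)}-\hat A\|_1\le\varepsilon$ whenever*
$$t\ge8H\Big(2mL+9m\log H+5+\log\frac1\varepsilon\Big).$$

**Remark 3 (Scope of Theorem 3).** The rate in (a) does not involve $A$. For square matrices, uniformly random marginals and fixed $\eta$, it is $1-\Omega(1/(n^2\log n))$. The center $\bar b$ of the noise may be feasible, infeasible, or a pair on which the algorithm is sub-linear. The matrix $\hat A$ in (b) is the limit for the perturbed marginals.

There are exponentially many possible blocks and bottlenecks, so a union bound over them would not give a polynomial. For $\theta$, the proof moves all block ratios apart at once. For $\sigma$, it uses the fact that the Jacobian of the map from multipliers to marginals is a sum over spanning trees. Each tree has fewer than $2m$ relevant cuts.

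## 5. Conclusion

Global linear convergence of Sinkhorn's algorithm requires neither a feasible problem nor a connected graph. It holds exactly when blocks joined by a non-zero entry have different ratios. A single number $\lambda$ then controls the progress at every iteration, the iteration complexity and the asymptotic rate. For every matrix and most marginals, $1/(1-\lambda)$ is polynomially bounded. We have not determined whether the iteration count in Theorem 3(b) has the best possible dependence on the dimensions.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

**Existence.** Let $J_1$ be an inclusion-minimal maximizer of $q(J)/p(N(J))$ over non-empty $J$, and let $I_1=N(J_1)$. By minimality, $q(J)/\rho_1<p(N(J))$ for every non-empty $J\subsetneq J_1$. The block is connected, since otherwise one of its components would have ratio at least $\rho_1$. The scaling theorem gives (B2) for this block.

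Delete $I_1$ and $J_1$. The remaining rows lose no non-zero entries. No remaining column becomes zero, because adding such a column to $J_1$ would increase the ratio. We can therefore repeat the construction until nothing is left, and (B1) holds. Since $N(J_1\cup J_2)=I_1\cup I_2$, maximality gives $\rho_2\le\rho_1$, and (B3) follows by induction.

**Uniqueness.** Let $X\ge0$ vanish wherever $A$ does, with row sums $p$ and column sums $c$. By (B1) and (B3),
$$\sum_jq_jc_j/\hat q_j=\sum_{ij}X_{ij}\rho_j\le\sum_ip_i\rho_i=1 .$$
Moreover, if $c=\hat q$ then $X$ is block diagonal. Indeed, the columns $J_1$ receive mass $\hat q(J_1)=p(I_1)$, all of it from $I_1$, and we continue by induction.

Suppose $\hat A',\hat q'$ come from a second decomposition. Applying the inequality in both directions gives $\sum_jq_j(\hat q_j'/\hat q_j+\hat q_j/\hat q'_j)\le2$, so $\hat q'=\hat q$. Each of $\hat A$ and $\hat A'$ is then block diagonal for the other decomposition. Blocks are connected, so the two sets of blocks coincide.

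**Descent.** Write $P=P^{(t)}$ and $c=c^{(t)}$. Put $Q_{ij}=P_{ij}\hat q_j/c_j$, a matrix of total mass one, and let $\tilde o$ be its mass outside the diagonal blocks. The column-normalized iterate is $(Q_{ij}\rho_j)$, with row sums $p'_i=\sum_jQ_{ij}\rho_j$. On the support of $\hat A$ we have $\rho_i=\rho_j$, so there
$$P^{(t+1)}_{ij}/P_{ij}=(\hat q_j/c_j)(p_i\rho_i/p'_i).$$
Let $\kappa=D_{\rm KL}(\hat q\|c)$. Using $\log x\ge1-1/x$,
$$G_t-G_{t+1}=\kappa+\sum_ip_i\log\frac{p_i\rho_i}{p'_i}\ \ge\ \kappa+\sum_{ij}Q_{ij}\Big(1-\frac{\rho_j}{\rho_i}\Big)\ \ge\ \kappa+(1-\theta)\tilde o.\tag{3}$$

**Convergence.** By (3), $c^{(t)}\to\hat q$. Every accumulation point of $P^{(t)}$ thus has marginals $(p,\hat q)$ and is block diagonal. It is positive on the support of $\hat A$ because $G_t\le G_0$. On that support the arrays $\log(P^{(t)}_{ij}/A_{ij})$ lie in the closed subspace of arrays of the form $u_j-v_i$. Each block of the accumulation point is therefore a scaling of the corresponding block of $A$. By uniqueness of the scaled matrix, the accumulation point is $\hat A$. $\square$

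### A.2. Proof of Theorem 1

**Outline of Proof.** **I.** We pass to coordinates that move with the blocks, in which the iterates stay bounded. **II.** We bound the gap by the two terms on the right of (3), which proves (a). **III.** We compare the iterates with those of the block diagonal problem, which proves (b).

Put $\gamma=1-\lambda$ and $r=R+1$. We first record three elementary inequalities.

Let $\xi$ be a random variable on a finite probability space, with values in an interval of length $\omega$. For $s\in[0,1]$, let $\mathbb P_s$ be the measure tilted by $e^{s\xi}$. Its density lies in $[e^{-s\omega},e^{s\omega}]$, so
$$e^{-s\omega}\operatorname{Var}\xi\le\operatorname{Var}_s\xi\le\min\{e^{\omega}\operatorname{Var}\xi,\ \omega^2/4\}.$$
We have $\log\mathbb Ee^\xi-\mathbb E\xi=\int_0^1(1-s)\operatorname{Var}_s\xi\,ds$ and $\|\frac{d}{ds}\mathbb P_s\|_1\le(\operatorname{Var}_s\xi)^{1/2}$. Also $\int_0^1(1-s)e^{-s\omega}ds\ge1/(2+\omega)$, which is equivalent to $(2+\omega)e^{-\omega}\ge2-\omega$. Hence
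$$\frac{\operatorname{Var}\xi}{2+\omega}\le\log\mathbb Ee^\xi-\mathbb E\xi\le\frac{\omega^2}8,\tag{4}$$
$$\|\mathbb P_1-\mathbb P_0\|_1\le\min\{e^{\omega/2}(\operatorname{Var}\xi)^{1/2},\ \omega/2\}.\tag{5}$$

Next, for $|y|\le\frac12$,
$$\sup_{x>0}\,[(x-1)y-(x-1-\log x)]=-y-\log(1-y)\le y^2 .$$
Take $x=c_j/\hat q_j$ and sum with weights $\hat q_j$. With $\|a\|^2=\sum_j\hat q_ja_j^2$, this gives
$$\langle c-\hat q,a\rangle\le\kappa+\|a\|^2\qquad\text{whenever }\|a\|_\infty\le\tfrac12.\tag{6}$$

**I.** Define
$$h^{(t)}_j=u^{(t)}_j-\bar u_j-t\log\rho_j,\qquad E^{(t)}_{ij}=E_{ij}(\rho_j/\rho_i)^t,\qquad \ell_t=\ell\theta^t .$$
Then $E^{(t)}\mathbf 1\le\ell_tp$, $E^{(t)T}\mathbf 1\le\ell_t\hat q$ and $\sum_t\ell_t\le1$. With $h=h^{(t)}$, the iteration (2) reads
$$z=\frac{(\hat A+E^{(t)})e^h}{p},\qquad P^{(t)}_{ij}=\frac{(\hat A+E^{(t)})_{ij}e^{h_j}}{z_i},\qquad e^{-h^{(t+1)}}=\frac{(\hat A+E^{(t)})^T(1/z)}{\hat q}.\tag{7}$$

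If $\|h\|_\infty=x$, then $e^{-x}\le z\le e^x(1+\ell_t)$. It follows that $\|h^{(t+1)}\|_\infty\le x+\log(1+\ell_t)$, and so
$$\|h^{(t)}\|_\infty\le r\quad\text{for all }t.\tag{8}$$

Dropping $E^{(t)}$ from (7) gives
$$z^\circ=Ue^h,\qquad P^\circ_{ij}=\hat A_{ij}e^{h_j}/z^\circ_i,\qquad F(h)=-\log\big(V(1/z^\circ)\big).$$
By (8), $z^\circ\le z\le(1+e^{2r}\ell_t)z^\circ$ and $E^{(t)T}(1/z)/\hat q\le e^r\ell_t\le e^{2r}\ell_t\,V(1/z^\circ)$. Therefore
$$\|h^{(t+1)}-F(h^{(t)})\|_\infty\le e^{2r}\ell_t .\tag{9}$$

Let $w_i=\log(z_i/z^\circ_i)$, so that $0\le w_i\le\min\{2r+1,\ e^{2r}\ell_t\}$. The mass $o$ of $P^{(t)}$ outside the diagonal blocks satisfies
$$o=\sum_ip_i(1-e^{-w_i})\le e^{2r}\ell_t,\qquad\|P^{(t)}-P^\circ\|_1=2o .\tag{10}$$

**II.** Let $\Delta=G_t-G_{t+1}$. Let $\zeta_j\in[0,1]$ be the fraction of column $j$ of $P^{(t)}$ that lies outside the diagonal blocks. Then $o=\langle c,\zeta\rangle$ and $\tilde o=\langle\hat q,\zeta\rangle$. Applying (6) to $\zeta/2$ gives $o\le2\kappa+\frac32\tilde o$. By (3),
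$$\kappa\le\Delta,\qquad o\le2\Delta/\gamma .\tag{11}$$

By (7), $G_t=G^\circ(h)+\sum_ip_iw_i$, where
$$G^\circ(h)=\sum_ip_i\big[\log(Ue^h)_i-(Uh)_i\big].$$
Since $w\le(1+w)(1-e^{-w})$ for $w\ge0$, we have $\sum_ip_iw_i\le(2r+2)o$.

Let $a$ be obtained from $h$ by subtracting its $\hat q$-weighted mean on each block. Then $G^\circ(a)=G^\circ(h)$ and $\|a\|_\infty\le2r$. On each block, $a$ takes values in an interval of length $2r$. Apply (4) to each row $U_i$ of $U$:
$$(2+2r)\,G^\circ(h)\ge\sum_ip_i\operatorname{Var}_{U_i}(a)=\sum_j\hat q_ja_j\big((I-M)a\big)_j\ge\gamma\|a\|^2.\tag{12}$$

The function $G^\circ$ is convex and vanishes at $0$. Its gradient at $a$ is $P^{\circ T}\mathbf 1-\hat q$. Let $\tau=4(1+r)/\gamma$, so that $\|a/\tau\|_\infty\le\frac12$. Using convexity, then (10), (6) and (12),
$$G^\circ(h)\le\langle c-\hat q,a\rangle+4ro\le\tau\kappa+\frac{\|a\|^2}{\tau}+4ro\le\tau\kappa+\tfrac12G^\circ(h)+4ro .$$
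Together with (11), this yields
$$G_t\le2\tau\kappa+(10r+2)o\le\frac{28r+12}{\gamma}\Delta\le\frac{40(1+R)}{\gamma}\Delta ,$$
which is (a).

**III.** Let $\mathbb E_k$ and $\operatorname{Var}_k$ refer to the weights $q_j/q(J_k)$ on $J_k$. Define the seminorm $[h]=\max_k(\operatorname{Var}_kh)^{1/2}$, and put $d_t=[h^{(t)}]$.

On block $k$ we use the potential of He (2026), and repeat the argument of that paper with general weights. For independent $j,j'$, let
$$\Phi(h)=\mathbb E_ke^{2h}\;\mathbb E_ke^{-2h}-1=\mathbb E\cosh(2(h_j-h_{j'}))-1\ \ge\ 4\operatorname{Var}_kh .$$
Put $X_\pm=\mathbb E_ke^{\pm2h}$ and $Y_\pm=(\mathbb E_ke^{\pm h})^2\le X_\pm$. Jensen's inequality gives $e^{\pm F(h)}\le Me^{\pm h}$. Since $M$ preserves means and multiplies variances by at most $\sigma^2$,
$$\mathbb E_ke^{\pm2F(h)}\le\sigma^2X_\pm+(1-\sigma^2)Y_\pm .$$
The product of the two right sides is at most $\sigma^2X_+X_-+(1-\sigma^2)Y_+Y_-$, because $(X_+-Y_+)(X_--Y_-)\ge0$. Moreover,
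$$Y_+Y_-=(\mathbb E\cosh(h_j-h_{j'}))^2\le\mathbb E\cosh^2(h_j-h_{j'})=1+\Phi(h)/2 .$$
Hence $\Phi(F(h))\le\frac{1+\sigma^2}2\Phi(h)\le e^{-\gamma/2}\Phi(h)$.

Let $s=\lfloor t/2\rfloor$. By (8), $\Phi(h^{(s)})\le e^{4r}$ on each block, so $[F^{t-s}(h^{(s)})]\le\frac12e^{2r-\gamma s/4}$. The map $F$ is monotone and commutes with adding constants, so it is non-expansive in $\ell^\infty$. By (9),
$$\|h^{(t)}-F^{t-s}(h^{(s)})\|_\infty\le e^{2r}\sum_{t'\ge s}\ell_{t'}\le e^{2r}\theta^s .$$
Thus
$$d_t\le\tfrac32\,e^{2r-\gamma\lfloor t/2\rfloor/4}.\tag{13}$$

We have $\sum_ip_i\operatorname{Var}_{U_i}(a)\le\|a\|^2\le d_t^2$. So (5) and the Cauchy–Schwarz inequality give $\|P^\circ-\hat A\|_1\le e^rd_t$. With (10) and (13),
$$\|P^{(t)}-\hat A\|_1\le4\exp\big(3R+3-\gamma\lfloor t/2\rfloor/4\big).$$
This is at most $\varepsilon$ for $t$ as in (b). $\square$

### A.3. Proof of Proposition 1

Put $\Gamma=L+\log\frac{2}{\gamma\mu^2}$, and take any block solution. Suppose two consecutive values of $\bar u$ on $J_k$ differ by $x>0$. They split $J_k$ into an upper set $J^+$ and a lower set $J^-$. Every row with $U_i(J^+)>0$ has $U_i(J^-)\le me^{L-x}$. Applying the definition of $\sigma_k$ to the indicator of $J^+$ gives
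$$\gamma\,p(I_k)\frac\mu2\le\sum_{i\in I_k}p_iU_i(J^+)U_i(J^-)\le p(I_k)\,me^{L-x}.$$
Since $m\le1/\mu$, it follows that $x\le\Gamma$.

Now shift the blocks so that $\min_{J_k}\bar u=\max_{J_{k+1}}\bar u+\Gamma$ for every $k<K$. Comparing an entry of $E$ with a non-zero entry of $\hat A$ in the same row gives
$$E_{ij}\le p_ie^{L-\Gamma}=p_i\gamma\mu^2/2 .$$
As $m\le1/\mu$ and $\hat q_j\ge\mu^2$, the leakage is at most $\gamma\le1-\theta$. So $\bar u$ is an anchor. Its values span an interval of length at most $(m-1)\Gamma$, which we center at zero. The iteration bound follows from Theorem 1(b). $\square$

### A.4. Proof of Theorem 2

**(a)** Let $\omega$ be the largest oscillation of $h$ on a block. Then $\omega^2\le2[h]^2/q_{\min}$. By (4), the entries of $\log z^\circ-Uh$ lie in $[0,\omega^2/8]$. The vector $\log z^\circ$ also has oscillation at most $\omega$ on each block, so the entries of $V\log z^\circ-F(h)$ lie in the same interval. Hence $\|F(h)-Mh\|_\infty\le\omega^2/8$, and (9) gives
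$$\|h^{(t+1)}-Mh^{(t)}\|_\infty\le\frac{d_t^2}{4q_{\min}}+e^{2r}\ell_t .\tag{14}$$

Let $0<\delta\le\delta_0:=q_{\min}\nu(1-\nu)^2/4$. We claim that for any $t_1$,
$$d_{t_1}\le\delta\ \text{ and }\ e^{2r}\ell_{t_1}\le\delta\nu\quad\Longrightarrow\quad d_{t_1+s}\le2\delta(1+s)\nu^s\ \text{ for all }s\ge0.\tag{15}$$
Note that $(1+s)\nu^{s/2}\le\sum_{k\ge0}\nu^{k/2}\le2/(1-\nu)$. If the conclusion holds for $s$, each term on the right of (14) at time $t_1+s$ is therefore at most $\delta\nu^{s+1}$. Since $[Mh]\le\nu[h]$, the conclusion holds for $s+1$.

The choice of $t_0$ gives $e^{2r-(1-\nu)t_0/8}\le\delta_0/2$. By (13) and the bound $\ell_{t_0}\le\nu\cdot\nu^{t_0/2}$, we may apply (15) with $t_1=t_0$ and $\delta=\delta_0$. Then (5) and (10) give
$$\|P^{(t_0+s)}-\hat A\|_1\le2\delta_0\nu^{s+1}+\frac{d_{t_0+s}}{\sqrt{2q_{\min}}}\le(1+s)\nu^s .$$

**(b)** Part (a) shows that the upper limit is at most $\lambda$ for every initial point. If $\theta>0$, choose a non-zero entry of $E$ with $\rho_j/\rho_i=\theta$. By (7) and (8), $P^{(t)}_{ij}\ge\frac12e^{-2r}E_{ij}\theta^t$, while $\hat A_{ij}=0$. This settles the case $\theta\ge\sigma$.

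Suppose $\sigma=\sigma_k>\theta$. Let $\xi$ be an eigenvector of $M$ for $\sigma$, supported on $J_k$, with $\mathbb E_k\xi=0$ and $\mathbb E_k\xi^2=1$. For small $\delta$, choose an anchor with leakage at most $\delta^2$, and start from $u^{(0)}=\bar u+\delta\xi$. Then $r\le2$, and (15) applies with $t_1=0$ and $\nu=\sigma$. By (14), the numbers $\alpha_t=\mathbb E_k[\xi h^{(t)}]$ satisfy
$$|\alpha_{t+1}-\sigma\alpha_t|\le\delta^2\big((1+t)^2\sigma^{2t}/q_{\min}+e^4\theta^t\big).$$
Divide by $\sigma^{t+1}$ and sum. This gives $\alpha_t\sigma^{-t}=\delta+O(\delta^2)$, uniformly in $t$. For small $\delta$ we obtain $d_t\ge\alpha_t\ge\delta\sigma^t/2$.

If $\hat A_{ij}$ and $\hat A_{ij'}$ are positive, (7) gives
$$h^{(t)}_j-h^{(t)}_{j'}=\log(P^{(t)}_{ij}/\hat A_{ij})-\log(P^{(t)}_{ij'}/\hat A_{ij'}).$$
Blocks are connected, so $d_t=O(\|P^{(t)}-\hat A\|_1)$ as $t\to\infty$. The lower limit is therefore at least $\sigma$.

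**(c)** Formula (7) holds for any block solution, also when $\theta=1$. Suppose the errors are summable. Then so are the increments $h^{(t+1)}-h^{(t)}=\log(\hat q/c^{(t)})$. Hence $h^{(t)}$ is bounded, and so is $z$, because $E^{(t)}\le E$. Choose a non-zero entry of $E$ with $\rho_i=\rho_j$. By (7), $P^{(t)}_{ij}$ is bounded away from zero, although $\hat A_{ij}=0$. This is a contradiction. $\square$

### A.5. Proof of Theorem 3

We first treat a single block.

**Lemma 2.** *Let $A$ be an $n\times m$ matrix with a connected graph, where $n\ge1$ and $m\ge2$. Let $\mathcal P\subseteq\Delta_n\times\Delta_m$ be the set of marginals for which it has a finite scaling. Suppose $(p,q)$ has a $\phi$-smooth density $f$ on $\mathcal P$. If $\Lambda\ge n+m+4\phi$ and $x\ge e\Lambda$, then*
$$\Pr\Big(\frac1{1-\sigma}\ge\frac x4\Big)\le2e(m-1)\frac\Lambda x\log\frac x\Lambda .$$

**Outline of Proof.** **I.** A change of variables couples the marginals with a random spanning tree. **II.** Each cut defined by an edge of the tree is unlikely to be light. **III.** These cuts control the effective resistances, and hence $\sigma$.

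We use three classical facts about a connected weighted graph (see Lyons and Peres 2016). The weight of a forest is the product of its edge weights, and $\mathcal T$ denotes the total weight of the spanning trees.

- The Laplacian with one vertex deleted has determinant $\mathcal T$.
- The effective resistance $\mathcal R_{jj'}$ is $\mathcal T^{-1}$ times the total weight of the two-component spanning forests that separate $j$ from $j'$.
- For any function $a$ on the vertices, $(a_j-a_{j'})^2$ is at most $\mathcal R_{jj'}$ times the Dirichlet energy of $a$.

**I.** For $y=(u,v)$ with $u_m=v_n=0$, let $X(y)$ be the matrix $(A_{ij}e^{u_j-v_i})$ divided by its total mass. Let $b(y)$ be its marginals. By the scaling theorem, $b$ is a bijection onto $\mathcal P$.

Regard $X$ as a probability measure on the entries. Up to sign, the Jacobian determinant of $b$ is the determinant of the covariance matrix of the indicators of rows $i<n$ and columns $j<m$. This equals the Gram determinant of these indicators together with the constant function. Replace the constant by the indicator of row $n$, and change the sign of the column indicators. The determinant is unchanged, and the Gram matrix becomes the Laplacian of $X$ with column vertex $m$ deleted. The absolute Jacobian is therefore $\mathcal T(X)>0$.

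We may thus generate $(p,q)=b(y)$ jointly with a spanning tree $T$, using the density
$$\Psi_T(y)=f(b(y))\prod_{ij\in T}X_{ij}(y).$$
Given $y$, the probability of $T$ is proportional to its weight.

**II.** Fix $T$ and an edge $i_0j_0\in T$. Let $I\cup J$ be the component of $T-i_0j_0$ that contains $j_0$. Let $C=C_{T,i_0j_0}(y)$ be the total $X$-weight of the edges of the graph leaving this set.

Move $y$ by adding $s$ to $u$ on $J$ and to $v$ on $I$, and then subtracting constants from $u$ and $v$ to restore $u_m=v_n=0$. This is a translation in a fixed direction. Put $\chi_{ij}=\mathbf 1_J(j)-\mathbf 1_I(i)$ and $\bar\chi=\sum X_{ij}\chi_{ij}$. Then $C=\sum X_{ij}|\chi_{ij}|\ge|\bar\chi|$ and $\dot X_{ij}=X_{ij}(\chi_{ij}-\bar\chi)$. On $T$, $\chi$ equals $1$ at $i_0j_0$ and $0$ elsewhere. Hence
$$\dot C=\bar\chi(1-C)\le C,\qquad\|\dot b\|_1\le4C,\qquad\frac d{ds}\log\prod_{ij\in T}X_{ij}=1-(n+m-1)\bar\chi .$$
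It follows that $\log\Psi_T$ increases by at least $s-\Lambda\int_0^sC$ over the interval $[0,s]$.

Start from a point with $C\le\delta\le1/\Lambda$, and take $s=\log(1/(\Lambda\delta))$. Then $\int_0^sC\le\delta e^s=1/\Lambda$, so $\Psi_T$ is multiplied by at least $1/(e\Lambda\delta)$. Translations preserve Lebesgue measure, so
$$\Pr(C_{T,i_0j_0}\le\delta\mid T)\le e\Lambda\delta .\tag{16}$$
For $\delta>1/\Lambda$ this bound is trivial.

**III.** Let $T'$ be the set of edges of $T$ whose removal separates two columns. The row endpoint of such an edge has degree at least two in $T$. Since $\sum_i(\deg_Ti-1)=m-1$, we have $|T'|\le2(m-1)$.

A two-component spanning forest extends to a tree by adding any edge between its components, and the weights of these edges sum to the weight of the cut. The forest formula therefore gives
$$\mathcal R_{jj'}=\mathbb E\Big[\sum_{ik\in T[j,j']}\frac1{C_{T,ik}}\ \Big|\ y\Big]\ \le\ Z(y):=\mathbb E\Big[\sum_{ik\in T'}\frac1{C_{T,ik}}\ \Big|\ y\Big],$$
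where $T[j,j']$ is the path in $T$ between columns $j$ and $j'$.

We apply the energy inequality twice. For the indicator of a cut, it gives $Z\ge1/C_{T,ik}$ for all $T$ and $ik\in T'$. For a function $a$ on the columns, extended to the rows by $Ua$, it gives
$$\operatorname{Var}_qa\le\tfrac14(\max a-\min a)^2\le\tfrac Z4\sum_ip_i\operatorname{Var}_{U_i}(a).$$
Thus $1/(1-\sigma)\le Z/4$.

On the event $Z\ge x$ we have $1/(ZC_{T,ik})\le\min\{1,1/(xC_{T,ik})\}$, and so
$$1\le\mathbb E\Big[\sum_{ik\in T'}\min\Big\{1,\frac1{xC_{T,ik}}\Big\}\ \Big|\ y\Big].$$
Take expectations, condition on $T$, and use (16):
$$\Pr(Z\ge x)\le2(m-1)\int_0^1\min\Big\{1,\frac{e\Lambda}{xs}\Big\}ds=2e(m-1)\frac\Lambda x\log\frac x\Lambda .\qquad\square$$

**Proof of Theorem 3.** Put $\Lambda=n+m+4\phi$. We bound $\sigma$, $\theta$ and $\mu$ in turn, each with failure probability at most $\eta/3$.

For an ordered pair of partitions $\Pi$, let $\Omega_\Pi$ be the set of marginals for which $\Pi$ is a block decomposition with strictly decreasing ratios. By Lemma 1 these sets are disjoint. They cover all marginals except a null set on which two ratios coincide.

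*The bound on $\sigma$.* Fix $\Pi$. Use as coordinates the masses $p(I_k),q(J_k)$ and the normalized marginals of each block. The density of Lebesgue measure in these coordinates depends only on the masses. The set $\Omega_\Pi$ is a product: the masses have decreasing ratios, and the normalized marginals of block $k$ range over the set $\mathcal P_k$ of Lemma 2.

Given all other coordinates, the normalized marginals of block $k$ therefore have a density on $\mathcal P_k$ proportional to $f$. It is $\phi$-smooth because the masses are at most one. These marginals determine $\sigma_k$. Apply Lemma 2 with $x=4H$ to the blocks with at least two columns, and sum. With $\alpha=m/\eta\ge2$,
$$\Pr\Big(\frac1{1-\sigma}\ge H\Big)\le\frac{em\Lambda}{2H}\log\frac{4H}\Lambda=\eta\cdot\frac e{80}\cdot\frac{\log(160\,\alpha\log\alpha)}{\log\alpha}\le\frac\eta3 ,$$
since the last fraction is at most $9$.

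*The bound on $\theta$.* Let $\beta=\eta/(3m\Lambda)$. On $\Omega_\Pi$, replace $q$ by the probability vector $q'$ with $q'_j\propto q_je^{-\beta k}$ for $j\in J_k$. The normalized block marginals do not change, and $\rho_l/\rho_k$ is multiplied by $e^{-\beta(l-k)}$. So this map sends $\Omega_\Pi$ injectively into $\Omega_\Pi\cap\{\theta\le e^{-\beta}\}$.

The map is a translation in the coordinates $\log(q_j/q_m)$, so it preserves the measure $dq/\prod_jq_j$. Its Jacobian is thus $\prod_jq'_j/q_j\ge e^{-\beta m^2}$. By (5), $\|q'-q\|_1\le\beta m$. Summing over $\Pi$,
$$\Pr(\theta\le e^{-\beta})\ge e^{-\beta m(m+\phi)}\ge1-\eta/3 .$$
On this event, $1/(1-\theta)\le2/\beta\le H$.

*The bound on $\mu$.* Let $b_0$ be the pair of uniform vectors, and let $s=\eta/(3\Lambda)$. The map $b\mapsto(1-s)b+sb_0$ has Jacobian $(1-s)^{n+m-2}$ and moves points by at most $4s$. Its image has probability at least
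$$(1-s)^{n+m}e^{-4\phi s}\ge1-\Lambda s=1-\eta/3 .$$
On the image, $\mu\ge s/\Lambda\ge H^{-2}$.

All three bounds hold with probability at least $1-\eta$, and then (a) holds. Proposition 1 gives an anchor with
$$R\le\frac m2\big(L+\log(2H^5)\big)\le\frac m2(L+6\log H).$$
Part (b) now follows from Theorem 1(b). $\square$
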